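# Regret Bounds for Deterministic Gaussian Process Bandits at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

De Freitas, Smola and Zoghi (2012) obtain exponentially decaying regret, and hence bounded cumulative regret, for Gaussian process (GP) bandits with exact observations. We ask what remains when the observations are deterministic but rounded. For the squared exponential kernel, neither conclusion survives at any fixed precision, however high. When the maximum is interior, every algorithm has regret at least $e^{-O(\sqrt{t\ln t})}$ and cumulative regret $\Omega((\ln T)^2/\ln\ln T)$. This is the correct order up to the power of the logarithm. In every dimension $d\ge2$, a sensor that reports only "low", "medium" or "high" suffices for cumulative regret $(\ln T)^C$, provided all three readings occur. Here $C$ is an absolute constant. In dimension one, and for Matérn kernels, rounding rules out sublinear regret.

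## 1. Introduction

Let $\mathcal D\subset\mathbb R^d$ be compact and convex with non-empty interior, and let $f$ be a sample from a GP. An algorithm queries points $x_1,x_2,\ldots\in\mathcal D$ in search of
$$x_M=\operatorname*{argmax}_{x\in\mathcal D}f(x).$$
It is judged by the regret $r(x_t)=f(x_M)-f(x_t)$ and the cumulative regret $\mathrm{Reg}_T=\sum_{t\le T}r(x_t)$.

De Freitas et al. (2012) consider accurate sensors and deterministic programs, and model their output as exact. Their branch and bound algorithm has the summable regret bound $O(e^{-ct/(\ln t)^{d/4}})$. They attribute this speed to not having to average out noise. An exact answer, however, has two properties: it is repeatable, and it has infinitely many digits. A digital sensor has only the first. We determine how far their result extends without the second.

Rounding makes the observations constant near $x_M$, so every informative query has regret bounded away from zero. We show that $N$ such queries cannot locate $x_M$ more accurately than $e^{-O(\sqrt{N\ln N})}$. This excludes both the exponential rate and bounded cumulative regret.

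On the other hand, bisection locates the points where the reading changes exponentially fast. We show that short arcs of two level curves determine a squared exponential sample, with a stretched exponential error bound. This gives polylogarithmic cumulative regret, with an exponent independent of the dimension and the precision.

Later work on fast deterministic rates also assumes exact values (Kawaguchi et al., 2015; Iwazaki, 2025; Liu, 2027). With Gaussian noise, the cumulative regret for this kernel is $\widetilde O(\sqrt T)$ (Srinivas et al., 2010), and Scarlett (2018) proves an $\Omega(\sqrt T)$ bound in one dimension. Treating a rounding error of size $\eta$ as an arbitrary bounded error gives a term of order at least $\eta T$, which is unavoidable in that model (Bogunovic & Krause, 2021). We know of no earlier sublinear bound for rounded, noise-free observations.

The closest work to our upper bound comes from signal processing. Curtis et al. (1987) show that threshold crossings determine a two-dimensional band-limited signal under an irreducibility condition. Zakhor & Oppenheim (1990) use several thresholds to reduce the extreme accuracy this requires. The idea of passing to complex level curves comes from that literature. Regret bounds require a quantitative version for GP samples, which is our main technical contribution.

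## 2. Gaussian process bandits

### 2.1 Gaussian processes

Unless stated otherwise, $f\sim\mathrm{GP}(0,\kappa)$ with $\kappa(x,x')=e^{-|x-x'|^2/2}$. Other length scales reduce to this one by a linear change of coordinates. We write $\mathcal H$ for the reproducing kernel Hilbert space.

The sensor is a known, locally finite set $\Theta\subset\mathbb R$ of thresholds. These cut $\mathbb R$ into half-open *cells*, and a query at $x$ returns the cell containing $f(x)$. Ordinary rounding is $\Theta=\eta\mathbb Z$. Algorithms may be randomized and may query anywhere in $\mathcal D$.

The sample extends to an entire function on $\mathbb C^d$:
$$f(z)=e^{-z\cdot z/2}\sum_{k\in\mathbb N^d}\xi_k\frac{z^k}{\sqrt{k!}},\qquad \xi_k\text{ independent }N(0,1).$$
The functions multiplying the $\xi_k$ form an orthonormal basis of $\mathcal H$. For entire $h$ and $z=x+iy$, put
$$[h](z)=|h(z)|e^{-|y|^2},\qquad \|h\|_*=\sup_z\frac{[h](z)}{1+|z|}.$$
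Then $\mathbb E\,[f](z)^2=1$ for every $z$.

### 2.2 Surrogates for optimization

Call an entire function $\tilde f$ *$n$-consistent* if it is real on $\mathbb R^d$, has $\|\tilde f\|_*\le n$, and takes a value in the closure of the reported cell at each point queried so far. Our surrogate is
$$\mathrm{UCB}_n(x)=\sup\{\tilde f(x):\tilde f\text{ is }n\text{-consistent}\},$$
with value $0$ if there is no such function.

### 2.3 Our algorithm

The algorithm first queries a fixed dense sequence in the interior $\mathcal D^\circ$. It stops when it finds points $p_\pm$ and thresholds with
$$f(p_-)<\theta_1<\theta_2\le f(p_+).$$
Let $\mathbf e$ be the unit vector from $p_-$ to $p_+$. Let $p_{k,n}$ be the result of $n^2$ bisection steps for $\theta_k$ on $[p_-,p_+]$. There are two subroutines.

**Probe$(x,n)$.** Let $\mathbf w\perp\mathbf e$ be the unit vector pointing from the line $p_-p_+$ towards $x$. For $k=1,2$ and $j=1,\ldots,n$, take $n^2$ bisection steps for $\theta_k$ on the segment
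$$p_{k,n}+jn^{-3}\mathbf w+[-1/n,1/n]\,\mathbf e.$$
Skip any segment that leaves $\mathcal D$ or whose endpoint readings do not straddle $\theta_k$.

**Estimate$(x,n)$.** Draw $u_1,\ldots,u_n$ independently and uniformly from the unit ball. Run Probe$(x+(1+j/n)u_i,n)$ for all $1\le i,j\le n$. Return $\mathrm{UCB}_n(x)$.

Random lines are used here as in the self-reduction of polynomials (Beaver & Feigenbaum, 1990). They prevent an adaptively chosen $x$ from forcing us into an exceptional plane.

Put $\epsilon_n=\exp(-n^{\gamma/5})$, where $\gamma$ is the absolute constant of Proposition 4.

**Algorithm 1.** For rounds $n=1,2,\ldots$:

1. Compute $p_{1,n}$ and $p_{2,n}$. Reset $\mathcal R$ to a fixed cube containing $\mathcal D$, and write $\delta$ for its half-side.
2. Repeat until $\delta^3<\epsilon_n$:
   - Run Estimate$(\cdot,n)$ on the regular grid in $\mathcal R$ with $\lceil n^{1/d}\rceil+1$ points per side.
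   - Let $\hat x$ maximize the piecewise multilinear interpolant of the estimates over $\mathcal R\cap\mathcal D$.
   - Halve $\delta$ and recentre $\mathcal R$ at $\hat x$.
3. Query $\hat x$ a total of $\lceil\epsilon_n^{-1/3}\rceil$ times.

## 3. Analysis

### 3.1 Approximation results

The first two lemmas use standard arguments. Propositions 3 and 4 drive the lower and upper bounds respectively. All proofs are in Section 5.

**Lemma 1 (Sample Paths).** *For the squared exponential kernel, and for Matérn kernels with $\nu>2$, the variable $f(x_M)$ has a density. Almost surely there is $c_f>0$ with $r(x)\ge c_f|x-x_M|^2$ on $\mathcal D$. In the squared exponential case, $\|f\|_*<\infty$ almost surely.*

**Lemma 2 (Interpolation).** *Let $\varphi$ be holomorphic with $|\varphi|\le A$ on $|s|\le5\rho$. Suppose $|\varphi|\le\epsilon$ at $m$ points of $|s|\le\rho$ that are at least $\delta$ apart. Then on $|s|\le\rho$,*
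$$|\varphi|\le m(2\rho/\delta)^{m-1}\epsilon+2A\,2^{-m}.$$

**Proposition 3 (Residual Uncertainty).** *Let $x_1,\ldots,x_N$, with $N\ge2$, be at distance at least $\delta$ from $\hat x$. Let $I_1,\ldots,I_N$ be intervals such that $\mathcal P=\{f(x_i)\in I_i\text{ for all }i\}$ has probability at least $e^{-JN}$. Given $\mathcal P$, the density of $\partial_1f(\hat x)$ is at most $e^{C\sqrt{N\ln N}}$, where $C=C(d,\delta,J)$.*

**Proposition 4 (Stability from Two Levels).** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $d=2$ and $\theta_1\ne\theta_2$. Almost surely the sets $Z_k=\{z\in\mathbb C^2:f(z)=\theta_k\}$ are Riemann surfaces. Moreover, for all closed coordinate discs $\Gamma_k\subset Z_k$, all $x\in\mathbb R^2$ and all large $M$, every entire $h$ satisfies*
$$\|h\|_*\le1\ \text{ and }\ \sup_{\Gamma_1\cup\Gamma_2}|h|\le e^{-M}\quad\Longrightarrow\quad|h(x)|\le e^{-M^\gamma}.$$

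The statement is false with one level, as a multiple of $f-\theta_1$ shows. To prove it with two, we spread the smallness of $h$ along $Z_1$ and $Z_2$ to a distance $R$ that is a power of $M$. On a typical complex line, $h$ then nearly vanishes at more points than Jensen's formula allows.

### 3.2 Growth of regret

**Theorem 5 (Lower Bound).** *Fix any $d\ge1$, any locally finite $\Theta$ and any algorithm. Almost surely on the event $x_M\in\mathcal D^\circ$, there is a finite $A$, not depending on the algorithm, such that for all large $t$ and $T$,*
$$\min_{s\le t}r(x_s)\ge e^{-A\sqrt{t\ln t}},\qquad \mathrm{Reg}_T\ge\frac{(\ln T)^2}{A\ln\ln T}.$$

**Theorem 6 (Upper Bound).** *Let $d\ge2$ and $\tau=\gamma/41$. Consider the event that two thresholds lie strictly between $\min_{\mathcal D}f$ and $\max_{\mathcal D}f$. Almost surely on this event, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le(\ln T)^{1/\tau}\quad\text{for all large }T.$$
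*If step 3 queries $\hat x$ only once, then $\min_{s\le t}r(x_s)\le e^{-t^\tau}$ for all large $t$.*

**Corollary 7.** *Let $d\ge2$ and $\Theta=\eta\mathbb Z$. On the event that the maximum is interior and $\max f-\min f>2\eta$, the optimal almost sure growth of the cumulative regret is $(\ln T)^{\Theta(1)}$.*

The last result shows that Theorem 6 extends neither to $d=1$ nor to Matérn kernels.

**Proposition 8.**

1. *Let the kernel be squared exponential with $d=1$, or Matérn with $\nu>2$ and any $d$. For every $\Theta$ and every algorithm, $\mathbb P(x_M\in\mathcal D^\circ,\ \mathrm{Reg}_T=o(T))=0$.*
2. *In the Matérn case, let $\Theta=\eta\mathbb Z$ and let an estimator $\hat x$ see the readings at all points of $\mathcal D$. Its best regret is $\eta^{\nu-1+o(1)}$, in the following sense. Fix $\epsilon>0$ and let $\eta\to0$. Some estimator has $\mathbb P(x_M\in\mathcal D^\circ,\ r(\hat x)>\eta^{\nu-1-\epsilon})\to0$. Every estimator has $\mathbb P(x_M\in\mathcal D^\circ,\ r(\hat x)<\eta^{\nu-1+\epsilon})\to0$.*

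## 4. Discussion

The two properties of exact observation play different roles. Unlimited precision is necessary for the exponential rate and bounded regret of de Freitas et al. (2012). Repeatability alone gives polylogarithmic regret, provided the kernel is squared exponential and $d\ge2$. It does so by a different strategy. Branch and bound stops sampling regions known to be suboptimal, whereas under rounding these eventually become the only informative regions.

Our exponents $2$ and $1/\tau$ do not match, and we have not computed $\tau$. The time at which Theorem 6 takes effect depends on $f$, $\Theta$ and $d$. We count queries only and make no claim about the cost of computing the surrogate. The exact exponent, and the rate attainable with a single threshold, are not determined here.

## 5. Proofs

Constants $c,C>0$ may change from line to line. In Lemmas 10 and 11 and the proof of Proposition 4 they are absolute unless stated otherwise. The meaning of "large" may depend on $f$.

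### 5.1 Approximation results

For $a\in\mathbb C^d$ with $b=\operatorname{Im}a$, define the recentred function
$$h_a(w)=h(a+w)\,e^{2ib\cdot w-|b|^2}.$$
Then $[h_a](w)=[h](a+w)$, and $(h_a)_w$ equals $h_{a+w}$ up to a unimodular constant. The mean value and Cauchy inequalities give, for $1\le p\le\infty$,
$$\|h_a\|_{C^2(B(0,1))}\le C_d\,\big\|[h]\big\|_{L^p(B(a,2))}.\tag{1}$$

**Proof of Lemma 1.** We use the perturbation argument for generic quadratic growth; see Drusvyatskiy & Lewis (2011). Orthonormalize $e^{-|x|^2/2}$ and $x_ie^{-|x|^2/2}$, $i\le d$, in $\mathcal H$. This gives a map $\phi:\mathcal D\to\mathbb R^{d+1}$ with $\phi_0\ge c$ and $|\phi(x)-\phi(x')|\ge c|x-x'|$. Write $f=\xi\cdot\phi+f^\perp$, with $\xi$ standard normal and independent of $f^\perp$, and condition on $f^\perp$.

The function $\Psi(\xi)=\max_{\mathcal D}f$ increases in $\xi_0$ at rate at least $c$, so it has a density. It is also convex and Lipschitz, with subgradient $\phi(x_M)$. By Alexandrov's theorem, for almost every $\xi$ there is $K$ such that, for all $w$,
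$$f(x)+w\cdot\phi(x)\le\Psi(\xi+w)\le f(x_M)+w\cdot\phi(x_M)+K|w|^2.$$
Taking $w=(\phi(x)-\phi(x_M))/2K$ gives quadratic growth.

Finally, (1) gives $\|f\|_*^p\le C\int[f]^p(1+|z|)^{-p}$, which has finite mean for $p>2d$. ∎

**Proof of Lemma 2.** The first term bounds the Lagrange interpolant. Hermite's remainder formula on $|s|=5\rho$ bounds the error by $\frac54A(2\rho/4\rho)^m$. ∎

**Proof of Proposition 3.** Let $a_i=\kappa(x_i,\cdot)$, and let $\lambda\in\mathcal H$ represent $h\mapsto\partial_1h(\hat x)$. Their span $V$ has dimension at most $N+1$. Write $f(x_i)=\langle a_i,\xi\rangle$ and $\partial_1f(\hat x)=\langle\lambda,\xi\rangle$, with $\xi$ standard normal in $V$. Then $\mathcal P$ is a convex subset of $V$.

The conditional law of $\xi$ is log-concave. Its mean $\mu$ and covariance $\Sigma$ satisfy
$$\Sigma\preceq I,\qquad\det\Sigma\ge e^{-CN},\qquad|\mu|^2\le CN.$$
The first bound is the Brascamp–Lieb (1976) inequality. The second holds because the density is at most $e^{JN}$ and Gaussians maximize entropy for a given covariance. The third follows from Jensen's inequality and $\mathbb Ee^{|\xi|^2/4}\le2^N$.

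A real log-concave variable of variance $1$ has density at most $1$, and mass at least $1/e$ on each side of its mean (Lovász & Vempala, 2007, §5). Put $b_i=a_i/|\Sigma^{1/2}a_i|$. It follows that, for $g\in V$,
$$\max_i|\langle b_i,g\rangle|\le1/3\quad\Longrightarrow\quad\mu+g\in\mathcal P.\tag{2}$$

Select a set $S$ of $m=\lceil\sqrt{N/\ln N}\rceil$ indices greedily, each time taking the $b_i$ farthest from the span of those already selected. These distances do not increase, and their product is the $m$-volume of the selected vectors. Each $b_i$ is the image of a unit vector under $\Sigma^{-1/2}\succeq I$, so this volume is at most $\det\Sigma^{-1/2}\le e^{CN}$. Hence every $b_i$ is within $e^{CN/m}$ of the selected span.

Writing $(\cdot)_1$ for the first coordinate, set
$$g_0(x)=e^{-|x-\hat x|^2/2}\,(x-\hat x)_1\prod_{i\in S}\Big(1-\frac{(x-\hat x)\cdot(x_i-\hat x)}{|x_i-\hat x|^2}\Big).$$
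This function vanishes at the selected points and has $\partial_1g_0(\hat x)=1$. Expanding in the orthonormal basis centred at $\hat x$ gives $\|g_0\|_{\mathcal H}\le C^m\sqrt{(m+1)!}$. Let $g$ be the projection of $\epsilon g_0$ onto $V$, where
$$\epsilon=\frac{e^{-CN/m}}{3\|g_0\|_{\mathcal H}}\ge e^{-C\sqrt{N\ln N}}.$$
By (2), $p=\mu+g$ lies in $\mathcal P$. Also $\langle\lambda,g\rangle=\epsilon$ and $|p|^2\le CN$.

With $s=1/(2N)$, the map $\xi\mapsto\xi'=(1-s)\xi+sp$ sends $\mathcal P$ into itself. Its Jacobian is at least $c$, and $|\xi'|^2\le|\xi|^2+C$. Changing variables gives
$$\operatorname{Var}(\langle\lambda,\xi\rangle\mid\mathcal P)\ge c\,\mathbb E(\langle\lambda,\xi'-\mu\rangle^2\mid\mathcal P)\ge cs^2\epsilon^2.$$
The density bound for log-concave variables finishes the proof. ∎

For the rest of this subsection $d=2$. We use a standard consequence of Jensen's formula: for entire $G\not\equiv0$,
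$$\operatorname{Area}(\{G=0\}\cap B(0,s))\le Cs^2\ln\frac{\sup_{B(0,5s)}|G|}{\sup_{B(0,s)}|G|}.\tag{3}$$

**Definition 9.** Put $\ell_h(a)=|h_a(0)|^{1/2}+|\nabla h_a(0)|$. Call $h$ *$\rho$-regular at $q$* if
$$[h]\le2\rho\ \text{ on }B(q,5\rho),\qquad\ell_h\ge e^{-\rho}/2\ \text{ on }B(q,4\rho).$$
Call it *strictly* $\rho$-regular if these bounds hold with $\rho$ and $e^{-\rho}$ on the right.

**Lemma 10 (Local Geometry).** *There is an absolute $\rho_0$ such that the following holds whenever $g$ is $\rho$-regular at $q$ and $\rho\ge\rho_0$. Let $Z=\{g=0\}$.*

1. *$Z$ meets $B(q,\rho/2)$, and $Z\cap B(q,\rho)$ lies in one component of $Z\cap B(q,3\rho)$.*
2. *Let $Y$ be the component of $Z\cap B(q,4\rho)$ containing it. Every positive harmonic $v$ on $Y$ satisfies*
$$\Big(\operatorname*{osc}_{Z\cap B(q,\rho)}\ln v\Big)^2\le C\rho^4\int_{B(q,4\rho)}\ell_g^{-4}\ \int_Y|\nabla\ln v|^2.$$
3. *$\operatorname{Area}(Z\cap B(q,2))\le C\rho$.*

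**Proof.** *Part 1.* We localize Bott's (1959) proof of the Lefschetz theorem. By Sard's theorem there is $q'\in B(q,1)$ such that
$$\psi=\ln[g]+\tfrac14|z-q'|^2$$
has only non-degenerate critical points off $Z$. Off $Z$, its Laplacian along every complex line is $-1$. Every real three-dimensional subspace of $\mathbb C^2$ contains a complex line, so the Hessian has at least two negative eigenvalues. The stable manifolds of steepest descent therefore have dimension at most two.

Follow steepest descent from $z_0\in B(q,\rho)$. While $[g]\ge e^{-3\rho}$, the decrease of $\psi$ gives
$$|z-q'|^2\le|z_0-q'|^2+16\rho,$$
so the curve stays in $B(q,2\rho)$.

At points of $B(q,3\rho)$ with $0<[g]\le e^{-3\rho}$, regularity gives $|\nabla[g]|=|\nabla g_z(0)|\ge e^{-\rho}/4$. There $|\nabla\ln[g]|\ge e^{2\rho}/4$, which dominates the gradient of the quadratic term. So $[g]$ falls by at least $e^{-\rho}/8$ per unit length, and the curve reaches $Z$ within a further length $8e^\rho[g]<1$.

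Each curve thus converges to one of finitely many critical points or ends in $Z\cap B(q,3\rho)$. In the second case the length bound shows that the endpoint is continuous in $z_0$, with points of $Z$ being their own endpoints. Removing finitely many immersed manifolds of codimension at least two leaves $B(q,\rho)$ path connected. Hence all endpoints lie in one component. Starting near $q'$ gives an endpoint within $4\sqrt\rho+3<\rho/2$ of $q$.

*Part 2.* For $z$ in the component of Part 1, put $s(z)=\epsilon_0\ell_g(z)/\rho$, with $\epsilon_0$ a small absolute constant. By (1), the first two derivatives of $g_z$ are at most $C\rho$ on the unit ball. So on $B(0,10s(z))$, the gradient $\nabla g_z$ is within one percent of its central value. Consequently:

- $Z\cap B(z,9s(z))$ lies in a nearly flat graph over a disc, and this graph is contained in $Y$;
- on that graph, $\ell_g$ is within a factor $2$ of $\ell_g(z)$;
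- $\ell_g\le4\ell_g(z)$ throughout $B(z,s(z))$.

Harnack's inequality and the mean value property of $\nabla v$ on the disc give
$$\operatorname*{osc}_{Z\cap B(z,s(z))}\ln v\le C\|\nabla\ln v\|_{L^2(Z\cap B(z,3s(z)))}.$$
By Vitali's lemma, cover the component with balls $B(z_i,s(z_i))$ whose concentric fifths are disjoint. Each fifth contributes at least $c\rho^{-4}$ to $\int\ell_g^{-4}$, which bounds the number of balls. The tripled balls have bounded overlap, because intersecting ones have comparable radii. Sum the oscillations along a chain of balls and apply Cauchy–Schwarz.

*Part 3.* Apply (3) to $g_q$ with $s=2$. The numerator is at most $C\rho$ and the denominator is at least $ce^{-2\rho}$. ∎

**Lemma 11 (Propagation of Smallness).** *Fix $\theta\in\mathbb R$ and $\alpha\in(0,1)$. Let $g=f-\theta$ and $Z=\{g=0\}$. The following hold almost surely.*

1. *$g$ is $\rho$-regular at $0$ for all large integers $\rho$, and $Z$ is a connected Riemann surface.*
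2. *Let $\Gamma\subset Z$ be a closed coordinate disc and $L\ge1$. For all large $R$ there is a set $Z_{\rm bad}$ of area at most $CR^4/\sqrt L$ with this property. If $\|h\|_*\le1$ and $|h|\le e^{-M}$ on $\Gamma$, with $M\ge0$, then*
$$\ln|h|\le CR^2-MR^{-L}\quad\text{on }\{z\in Z\setminus Z_{\rm bad}:|z|\le2R,\ |y_1|\ge\alpha R\}.$$

**Proof.** We first control the local constants of Lemma 10 and then combine them across scales.

**Local step L₁: regularity is likely.** We claim that, for every $p$,
$$\mathbb P(g\text{ is not strictly }\rho\text{-regular at }q)\le C_{p,\theta}\,\rho^{-p}.\tag{4}$$
The bound on $[g]$ follows from (1), Gaussian moments and a union bound.

For the bound on $\ell_g$, let $b=\operatorname{Im}a$ and $J=(f_a(0),\nabla f_a(0))\in\mathbb C^3$. Differentiating the kernel gives
$$\mathbb EJJ^*=I,\qquad\mathbb EJJ^\top=e^{-2|b|^2}\begin{pmatrix}1&2ib^\top\\2ib&I-4bb^\top\end{pmatrix}.$$
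After a rotation, the second matrix splits into the scalar $e^{-2|b|^2}$ and a $2\times2$ block of determinant $e^{-4|b|^2}$. So two of its singular values $\sigma_j$ are at most $e^{-2|b|^2}$.

As a vector in $\mathbb R^6$, $J$ has covariance eigenvalues $(1\pm\sigma_j)/2$. Three are at least $1/2$, and two more are at least $c\beta^2$, where $\beta=\min(1,|b|)$. Subtracting $\theta$ only shifts the mean, so
$$\mathbb P(|g_a(0)|+|\nabla g_a(0)|\le\epsilon)\le C\epsilon^3\min(1,\epsilon^2/\beta^2)\le C\epsilon^{9/2}\beta^{-3/2}.$$
The set of such $a$ in $B(q,5\rho)$ has expected volume at most $C\rho^4\epsilon^{9/2}$.

Suppose $[g]\le\rho$ on $B(q,5\rho)$ but $\ell_g(a)<e^{-\rho}$ for some $a\in B(q,4\rho)$. By (1), the set above with $\epsilon=C\rho e^{-\rho}$ contains $B(a,e^{-\rho})$. Markov's inequality bounds the probability of this by $C\rho^9e^{-\rho/2}$, proving (4). Part 1 follows from Borel–Cantelli and Lemma 10.1.

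**Local step L₂: the constants are bounded on average.** Let $W$ be complex white noise on $\mathbb R^2$ and $\phi$ the standard normal density. Put
$$F^\pm(z)=\int_{\pm\omega_1>0}e^{-i\omega\cdot z}\sqrt{\phi(\omega)}\,W(d\omega),\qquad F=F^++F^-.$$
We may realize $f$ as $F^+(z)+\overline{F^+(\bar z)}$.

The field $F$ is circularly symmetric with covariance $e^{-(z-\bar w)\cdot(z-\bar w)/2}$. Each $F_a$ has the law of $F$, and their cross-covariances tend to zero locally as $|a|\to\infty$. So $([F],\ell_F)$ is stationary and mixing on $\mathbb C^2$. The vector $(F(0),\nabla F(0))$ is standard complex normal. Hence the proof of (4) applies to $F$, and $\mathbb P(\ell_F(0)<s)\le Cs^8$.

For $q\in\mathbb Z^4\subset\mathbb C^2$, let $\rho_q$ be the least integer $\rho\ge\rho_0$ for which $F$ is strictly $\rho$-regular at $q$. Put
$$X_q=\rho_q^9\Big(1+\int_{B(q,4\rho_q)}\ell_F^{-4}\Big).$$
By (4), Hölder's inequality and $\mathbb E\ell_F^{-6}<\infty$, the mean of $X_q$ is a finite absolute constant. The ergodic theorem gives, for large $R$,
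$$\sum_{|q|\le R}X_q\le CR^4.\tag{5}$$
In particular $\rho_q\le|q|^{1/2}$ for large $|q|$.

We now transfer this to $g$. We have $g-F=\overline{F^+(\bar z)}-F^-(z)-\theta$, and for $y_1\ge0$,
$$e^{-2|y|^2}\int_{\omega_1<0}e^{2\omega\cdot y}\phi(\omega)\,d\omega\le e^{-2y_1^2}.$$
Thus $\mathbb E[g-F]^2\le C_\theta e^{-2y_1^2}$ there, and $\int_{y_1>0}[g-F]^2e^{y_1^2}(1+|z|)^{-5}$ is almost surely finite. By (1),
$$[g-F]+\ell_{g-F}\le e^{-|z|}$$
for large $z$ with $y_1\ge\alpha|z|/16$.

Since $\ell_F\le\ell_g+\ell_{g-F}$, there is a finite $R_0$ with the following property. If $|q|\ge R_0$ and $\operatorname{Im}q_1\ge\alpha|q|/8$, then $g$ is $\rho_q$-regular at $q$, and $\ell_g\ge\ell_F/2$ on $B(q,4\rho_q)$.

Both $[g]$ and $\ell_g$ are invariant under conjugation. The argument below therefore also applies to $y_1\le-\alpha R$, and we treat only $y_1\ge\alpha R$. Enlarge $R_0$ so that $\Gamma\subset B(0,R_0/8)$ and all estimates stated for large radii hold beyond $R_0/8$.

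**Global step G₁: harmonic measure.** Choose $R'\in[40R,41R]$ so that $Z\cap B(0,R')$ has smooth boundary, and let $\Omega$ be its component containing $\Gamma$. Let $v$ be harmonic on $\Omega\setminus\Gamma$, equal to $1$ on $\Gamma$ and to $0$ on $\partial\Omega$. The maximum principle gives
$$\ln|h|\le CR^2-Mv\quad\text{on }\Omega.$$
It suffices to bound the area where $v<R^{-L}$.

Because $Z$ is connected, any fixed compact subset of $Z$ lies in $\Omega$ for large $R$. By domain monotonicity, $v$ is bounded below on that subset independently of $R$.

Consider the segments $\{s\omega:2R_0\le s\le3R\}$, for unit vectors $\omega$ with $\operatorname{Im}\omega_1\ge\alpha/4$. From now on, $q$ ranges over lattice points whose ball $B(q,2)$ meets one of them. Lemma 10 applies at each such $q$. Let $Y_q$ be the component it provides.

Let $z(a)$ be a point of $Z$ nearest to $a$. For $a\in B(q,2)$, Lemma 10.1 gives $z(a)\in B(q,\rho_q)$. Overlapping balls therefore have intersecting components $Y_q$. Following a segment outwards shows that every $Y_q$ lies in $\Omega\setminus\Gamma$.

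**Global step G₂: energy.** We use Moser's (1961) logarithmic estimate. Since $\Delta\ln v=-|\nabla\ln v|^2$, integration by parts gives
$$\int\chi^2|\nabla\ln v|^2\le4\int|\nabla\chi|^2$$
for $\chi$ compactly supported in $\Omega\setminus\Gamma$.

Fix a dyadic range $2^j\le|q|<2^{j+1}$. Take a radial cutoff equal to $1$ on $2^{j-1}\le|z|\le2^{j+2}$ and supported in $2^{j-2}\le|z|\le2^{j+3}$. By (3) and Lemma 1, $Z$ has area at most $C2^{4j}$ there. So the energy of $\ln v$ on the union of these $Y_q$ is at most $C2^{2j}$.

Let $o_q$ be the oscillation of $\ln v$ on $Z\cap B(q,\rho_q)$. Lemma 10.2 gives
$$o_q^2\le CX_q\,\rho_q^{-5}\int_{Y_q}|\nabla\ln v|^2.$$
For every $z$,
$$\sum_{q:\,z\in Y_q}\rho_q^{-5}\le\sum_q\max(1,|z-q|/4)^{-5}\le C.$$
Cauchy–Schwarz and (5) now yield
$$\sum_{2^j\le|q|<2^{j+1}}o_q\le C\,2^{2j}\,2^j=C2^{3j}.\tag{6}$$

**Global step G₃: summing along rays.** Let $S(\omega)$ be the sum of $o_q$ over the balls $B(q,2)$ meeting the segment in direction $\omega$. On each of these balls,
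$$-\ln v(z(a))\le C_0+S(\omega),$$
where $C_0$ depends on $f$ and $\Gamma$ but not on $R$. The directions meeting $B(q,2)$ have measure at most $C|q|^{-3}$. By (6), $\int S(\omega)\,d\omega\le C\ln R$.

Suppose $B(q,2)$ contains a point of $Z$ with $|z|\le2R$, $y_1\ge\alpha R$ and $v<R^{-L}$. For large $R$, the whole ball is then covered by segments with $S(\omega)\ge\frac L2\ln R$. By Markov's inequality, such segments fill a volume of at most $CR^4/L$. So there are at most $CR^4/L$ such $q$. By Lemma 10.3, Cauchy–Schwarz and (5), their balls contain area at most $CR^4/\sqrt L$. ∎

**Proof of Proposition 4.** Let $u$ be uniform on the unit sphere of $\mathbb C^2$. Note that
$$\frac1\pi\int_{|\zeta|<1}\ln\frac1{|\zeta|}\,dA=\frac12.$$
We can therefore fix an absolute $\alpha>0$ and a smooth $\chi_0$, compactly supported in $\{|z|<1,\ |y_1|>\alpha\}$, with
$$0\le\chi_0\le\ln_+\frac1{|z|},\qquad\frac1\pi\,\mathbb E_u\int\chi_0(\zeta u)\,dA\ge0.45.$$
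Put $R=\lfloor M^{1/(L+5)}\rfloor$, with $L$ chosen below, and $\chi(z)=\chi_0((z-x)/R)$. We count points of $Z_k$ on the line $z=x+\zeta u$ with weight $\chi$.

*All intersections.* Let $g=f-\theta_k$. On the line, $\ln|g|=|y|^2+\ln[g]$ and $\Delta_\zeta|y|^2=2$. The weighted count is thus
$$\frac1\pi\int\chi\,dA+\frac1{2\pi}\int\ln[g]\,\Delta_\zeta\chi\,dA.$$
The mean of $|\ln[g](z)|$ is bounded uniformly in $z$, because the normalized Gaussian value has a real component of variance at least $1/2$. So $\int|\ln[g]|(1+|z|)^{-5}<\infty$ almost surely. Averaged over $u$, the second term is at most
$$CR^{-4}\int_{B(0,2R)}|\ln[g]|=O(R)$$
in absolute value. The average count is therefore at least $0.45R^2-O(R)$.

*Useful intersections.* Discard a point if it lies in $Z_{\rm bad}$, or if $\sigma:=|u\cdot\nabla g|/|\nabla g|<1/R$ there. The map sending $z\in Z_k$ to the complex line through $x$ and $z$ has Jacobian $C\sigma^2/|z-x|^2$. By the area formula, (3) and Lemma 11, the average discarded weight is at most
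$$CR^{-2}\big(R^4/\sqrt L+R^{-2}R^4\big).$$
Fix an absolute $L$ that makes this at most $0.04R^2$ for large $R$.

Adding the two levels, some line contains retained points $\zeta_1,\ldots,\zeta_m$ with
$$\sum_j\ln(R/|\zeta_j|)\ge0.8R^2.\tag{7}$$
Every term is at least $c$, so we may drop points until $m\le CR^2$.

These points are at least $e^{-CR^2}$ apart. For different levels, this holds because $|\nabla f|\le e^{CR^2}$ on $B(0,2R)$. For a single level, the derivative along the line at $\zeta_j$ is at least $\ell_g/R\ge e^{-R}/(2R)$ by Lemma 11.1, while the second derivative is at most $e^{CR^2}$.

*Jensen's formula.* Put $H(\zeta)=h(x+\zeta u)\,e^{\zeta^2u\cdot u/2}$. Then $|H|\le CRe^{R^2/2}$ on $|\zeta|\le R$. Lemma 11.2 gives $|H(\zeta_j)|\le e^{CR^2-R^5}$. On the same disc, the Lagrange interpolant $P$ of $H$ at these points satisfies
$$|P|\le e^{CR^4-R^5}\le e^{-R^2}.$$
Jensen's formula for $H-P$, together with (7), gives
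$$|h(x)|=|H(0)|\le e^{-R^2}+CR\,e^{R^2/2-0.8R^2}\le e^{-R^2/4}.$$
The claim follows with $\gamma=1/(L+5)$. ∎

### 5.2 Growth of regret

**Proof of Theorem 5.** Condition on the algorithm's random seed. Let $U$ be a ball with rational centre and radius whose concentric triple $3U$ lies in $\mathcal D^\circ$. For a cell $I$ and an integer $K$, let $E$ be the event
$$x_M\in U,\qquad f(3U)\subset I,\qquad\|f\|_{C^2(\mathcal D)}\le K,\qquad r(x)\ge|x-x_M|^2/K\ \text{ on }\mathcal D.\tag{8}$$
By Lemma 1, countably many such events cover $\{x_M\in\mathcal D^\circ\}$ up to a null set. Fix one of them.

Consider a deterministic procedure that makes at most $N$ queries, all outside $3U$, and outputs $\hat x$. For $\epsilon$ smaller than the radius of $U$, we claim
$$\mathbb P(E,\ |\hat x-x_M|\le\epsilon)\le2^{-N}+\epsilon\,e^{C\sqrt{N\ln N}},\tag{9}$$
with $C$ independent of the procedure.

Pad the procedure to exactly $N$ queries. If $k$ cells meet $[-K,K]$, at most $k^N$ answer sequences occur on $E$. Those of probability below $(2k)^{-N}$ contribute at most $2^{-N}$. For any other sequence, the event in (9) requires $\hat x\in2U$ and $|\partial_1f(\hat x)|\le CK\epsilon$. Proposition 3 bounds its conditional probability, proving (9).

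Now simulate the algorithm, answering queries in $3U$ by $I$ without consulting $f$. On $E$ the simulation agrees with the real run.

Apply (9) to each $x_s$ with $s\le t$, taking $N=t$ and $\epsilon=e^{-(C+1)\sqrt{t\ln t}}$. The resulting union bounds are summable in $t$. Borel–Cantelli and quadratic growth give the first claim.

For the second, let $T=2^j$ and $N=\lfloor c_2j^2/\ln j\rfloor$, with $c_2$ so small that $e^{C\sqrt{N\ln N}}\le2^{j/6}$. Simulate $T$ steps and output the average of the queried points. If more than $N$ queries outside $3U$ are requested, stop and output an arbitrary point.

On $E$, each query outside $3U$ has regret at least some $c_1>0$. If $\mathrm{Reg}_T\le c_1N$, the simulation therefore finishes, and for large $j$,
$$|\hat x-x_M|^2\le K\,\mathrm{Reg}_T/T\le2^{-2j/3}.$$
By (9), this has probability at most $2^{-N}+2^{-j/6}$, which is summable in $j$. Borel–Cantelli and the monotonicity of $\mathrm{Reg}_T$ finish the proof. ∎

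**Proof of Theorem 6.** On the stated event, the initial search terminates. It has countably many possible outcomes $(p_\pm,\theta_1,\theta_2)$, so we may fix one and work on the event that it occurs. Constants may now depend on $f$ and $d$.

The point $p_{k,n}$ is within $C2^{-n^2}$ of a fixed $p_k\in\mathcal D^\circ$ with $f(p_k)=\theta_k$. Almost surely $\partial_{\mathbf e}f(p_k)\ne0$. This follows from Bulinskaya's lemma: a $C^1$ process on an interval with bounded one-point densities almost surely has no critical point at a given level (Azaïs & Wschebor, 2009).

**Step 1: one probe.** Fix $x$ off the line $p_-p_+$. On the plane through $p_-$, $p_+$ and $x$, the process $f$ is a two-dimensional squared exponential sample. Near $p_k$, its complex level curve is a graph
$$\{p_k+s\mathbf w+\varphi_k(s)\mathbf e:|s|\le5\rho\},$$
where $\varphi_k$ is holomorphic, real for real $s$, and zero at $0$. Let $\Gamma_k$ be the part with $|s|\le\rho$.

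For large $n$, the $j$th segment of Probe$(x,n)$ is not skipped. It contains exactly one crossing, the graph point with $s=jn^{-3}$.

Let $\tilde f$ be $n$-consistent with the answers of this probe, and put $h=\tilde f-f$. For large $n$ we have $\|h\|_*\le2n$. Both functions take the value $\theta_k$ in each final bisection interval, so $|h|\le Cn2^{-n^2}$ at each crossing. Lemma 2 with $m=n$ gives $|h|\le e^{-n/2}$ on $\Gamma_1\cup\Gamma_2$. Applying Proposition 4 to $h/(Cn)$ gives, for large $n$,
$$|\tilde f(x)-f(x)|\le\exp(-n^{\gamma/2}).\tag{10}$$

Call $x$ *$n$-bad* if (10) fails for some such $\tilde f$. This property depends only on $f$, $x$ and $n$. Each fixed $x$ off the line is almost surely $n$-bad only finitely often. By Fubini and dominated convergence, almost surely the volume of $n$-bad points in any fixed ball tends to zero.

**Step 2: one estimate.** Condition on $f$ and on the past. All arguments of Estimate lie in a fixed ball, and each point $x+(1+j/n)u_i$ has uniformly bounded density. For large $n$, the expected fraction of bad points on a line is thus at most $1/4$, uniformly in $x$. With probability at least $1-2^{-n}$, one of the $n$ lines has at least $n/2$ points that are not bad.

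On that line, apply Lemma 2 to $s\mapsto h(x+su_i)$, with $\rho=2$ and $m=\lceil n^{\gamma/4}\rceil$. For every $n$-consistent $\tilde f$ and large $n$,
$$|\tilde f(x)-f(x)|\le m(4n)^m\exp(-n^{\gamma/2})+Cn2^{-m}\le\epsilon_n.$$
Since $f$ itself is eventually $n$-consistent, $|\mathrm{UCB}_n(x)-f(x)|\le\epsilon_n$.

Round $n$ has $O(n)$ halvings, each with $O(n)$ estimates. By Borel–Cantelli, all estimates in all late rounds have this accuracy.

**Step 3: one round.** Suppose $x_M\in\mathcal R$ and $\delta^3\ge\epsilon_n$. The multilinear interpolant has error at most $C\delta^2n^{-2/d}+\epsilon_n$. Hence
$$c_f|\hat x-x_M|^2\le r(\hat x)\le C\delta^2\big(n^{-2/d}+\epsilon_n^{1/3}\big).$$
For large $n$ this gives $|\hat x-x_M|\le\delta/2$, so the next cube also contains $x_M$. By induction, the last point of the round has regret $O(\epsilon_n^{2/3})$. Step 3 of the algorithm therefore costs $O(1)$ per round.

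**Step 4: counting.** A probe uses $O(n^3)$ queries, an estimate $O(n^5)$, and the search in a round $O(n^7)$. If time $T$ falls in round $n$, then
$$\mathrm{Reg}_T=O(n^8),\qquad\ln T\ge(n-1)^{\gamma/5}/3.$$
So $\mathrm{Reg}_T=O((\ln T)^{40/\gamma})$.

Without the repetitions, at least $ct^{1/8}$ rounds are complete by time $t$. The best regret is then at most $\exp(-ct^{\gamma/40})$. Both claims follow. ∎

**Proof of Proposition 8.** For Matérn kernels, $\mathcal H$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm, and samples are $C^s$ for all $s<\nu$ (Da Costa et al., 2023). For a ball $U$ of radius $\delta\le1$, rescaling a fixed bump gives $\psi_U\in\mathcal H$ of unit norm, supported inside $3U$, with
$$|\psi_U|\le C\delta^\nu,\qquad\partial_1\psi_U\ge c\delta^{\nu-1}\ \text{ on }2U.$$
Write $f=\xi_U\psi_U+f^\perp$, with $\xi_U$ standard normal and independent of $f^\perp$. Given $f^\perp$, all values of $\xi_U$ for which $f(3U)$ lies in one cell produce the same readings everywhere.

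*Part 1.* Condition on the seed. If $\mathrm{Reg}_T=o(T)$, the averages of the queries converge to $x_M$ by Lemma 1. Their limit $\hat x$ is a function of the readings. It suffices to show $\mathbb P(\hat x=x_M\in\mathcal D^\circ)=0$.

In the Matérn case, this event is almost surely covered by those on which $x_M\in U$ and $f(3U)$ lies in one cell, for rational balls $U$. On each of them, $\hat x$ is fixed given $f^\perp$. The equation $\partial_1f(\hat x)=0$ then holds for at most one value of $\xi_U$.

In the squared exponential case with $d=1$, there are almost surely finitely many threshold crossings $z_1,\ldots,z_n$, all simple and interior. Fix $n$, disjoint rational intervals isolating the crossings, and the sequence of cells. The readings are then determined by the $z_i$.

Split off the component $e^{-x^2/2}P(x)$ of $f$ with $\deg P\le n+1$, and condition on the rest. Where the fixed pattern occurs, $P\mapsto(z_1,\ldots,z_n)$ is a submersion whose fibres are open subsets of affine planes. On a fibre, $\hat x$ is constant and $P$ varies by $(a+bx)\prod_i(x-z_i)$. If $\hat x$ is a crossing, then $f'(\hat x)\ne0$. Otherwise $f'(\hat x)=0$ defines a line in that plane. By Fubini, the event is null.

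*Part 2, upper bound.* Take a non-integer $s$ with $\max(2,\nu-\epsilon)<s<\nu$. Choose $\tilde f$ with $\|\tilde f\|_{C^s}\le\ln(1/\eta)$ whose values lie in the closures of all reported cells. For small $\eta$, $f$ itself qualifies. Let $\hat x$ maximize $\tilde f$, and put $h=\tilde f-f$.

Since $|h|\le\eta$, we have $|\hat x-x_M|=O(\sqrt\eta)$. Along the ray from $x_M$ through $\hat x$, the function $f$ strictly descends through $\lceil s\rceil$ thresholds within distance $O(\sqrt\eta)$. The function $h$ vanishes at each crossing. Rolle's theorem gives
$$|h'|=O\big(\eta^{(s-1)/2}\ln(1/\eta)\big)$$
on that part of the ray. Finally,
$$c_f|\hat x-x_M|^2\le r(\hat x)\le h(\hat x)-h(x_M)\le|\hat x-x_M|\sup|h'|.$$
So $r(\hat x)=O(\eta^{s-1}\ln^2(1/\eta))$ almost surely on the interior event.

*Part 2, lower bound.* Put $\delta=\eta^{1/2+\epsilon/(4\nu)}$. Cover $\mathcal D$ by balls $U$ of radius $\delta$ whose doubles have bounded overlap. Fix $K$. Let $A_U$ be the event that $3U\subset\mathcal D$, that (8) holds for some cell, and that
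$$|\xi_U|\le\ln(1/\delta),\qquad r(\hat x)<\eta^{\nu-1+\epsilon}.$$

Given $f^\perp$, the point $\hat x$ is constant on $A_U$. For small $\eta$ it lies in $2U$, and
$$|\partial_1f(\hat x)|\le C_K\eta^{(\nu-1+\epsilon)/2}=o(\delta^{\nu-1}).$$
So $\xi_U$ is confined to an interval of length $o(1)$.

If any value of $\xi_U$ realizes $A_U$, then $x_M\in2U$ for all $|\xi_U|\le1$. This is because the change in $f$ is $O(\delta^\nu\ln(1/\delta))=o(\delta^2)$. Therefore
$$\sum_U\mathbb P(A_U)\le o(1)\sum_U\mathbb P(x_M\in2U)=o(1).$$

It remains to remove the auxiliary conditions. The bound on $\xi_U$ holds for all $U$ with probability tending to one. Given the other conditions in (8), the one-cell condition holds unless $f(x_M)$ is within $CK\delta^2=o(\eta)$ of $\eta\mathbb Z$. This has probability $o(1)$ because $f(x_M)$ has a density. Letting $\eta\to0$ and then $K\to\infty$ completes the proof. ∎
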